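\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EW}{\overline{W}}

\begin{document}

\title{Concavity of Social Welfare Above a Payment Floor\\ in P2P File-Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the demand model of Salek, Shayandeh and Kempe, peers are paid for sharing a file, and each sharing peer lightens the load of the others. Their main theorem assumes that welfare is monotone and submodular, and that each peer $u$ is offered at least its cost $C_u$ of serving all demand. It concludes that the expected welfare has diminishing returns in the payments. This gives concavity only in directions in which all payments move the same way.

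We prove concavity in all directions above explicit payment floors. More strongly, the expected shortfall from full welfare is log-convex there. Let $B_u\le C_u$ be the cost of serving the demand that can reach $u$. For monotone submodular welfare, the floor $\frac34C_u+B_u$ suffices. Hence the original hypotheses imply concavity whenever no peer can be reached by more than a quarter of the demand. Above the floor $C_u+B_u$, or the floor $1.62\,C_u$, submodularity is not needed: concavity holds for every monotone welfare function on every network. If welfare is generated by groups of at most $r$ peers, the floor drops to $rB_u$. These floors are optimal up to constant factors in the worst case. Finally, if the peers settle on the largest equilibrium instead of the smallest, then the original floor $C_u$ suffices for every network and every monotone welfare function.
\end{abstract}

\section{Introduction}

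A Peer-to-Peer (P2P) system is useful only if enough of its members make files available. Doing so costs upload bandwidth, so the operator may offer payments in return. The effect of such a payment spreads. A peer who starts to share takes over some of the load of nearby peers, which makes sharing cheaper for them too.

Salek, Shayandeh and Kempe~\cite{SSK} captured this effect in their \emph{demand model}. They considered a monotone submodular welfare function $W$ of the set of sharing peers, and payments $\pi_u\ge C_u$, where $C_u$ is what it would cost $u$ to serve the whole network. Their main theorem states that the expected welfare $\EW(\pi)$ is monotone and has \emph{diminishing returns}: every entry of its Hessian is non-positive.

Diminishing returns describe what happens when money is added. An operator with a fixed budget also needs to know what happens when money is \emph{moved} from some peers to others. The relevant property is then concavity, meaning that the Hessian is negative semidefinite. As noted in~\cite{SSK}, with credit to Dughmi, diminishing returns do not imply concavity. The distinction matters for optimization. The general guarantee under diminishing returns is a $(1-1/e)$-approximation~\cite{BBK}, whereas a concave function can be maximized to any accuracy.

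In this paper, we show that $\EW$ is concave once the payments exceed an explicit floor. After recalling the model (in Section~\ref{sec:model}), we prove three forms of this statement (in Section~\ref{sec:analysis}). For submodular $W$, our floor is at most the floor $C_u$ of~\cite{SSK}, provided that no peer can be reached by more than a quarter of the total demand. For arbitrary monotone $W$ and arbitrary networks, the floor $1.62\,C_u$ suffices. Thus, concavity holds even for objectives with strong complementarities, for which diminishing returns fail. For welfare generated by small groups of peers, the floor depends only on local demand. This last case covers the four objectives listed in~\cite{SSK}, on every network and for all payments allowed there.

The proofs rest on a conservation law: the sharing peers together never serve more than the total demand. We show that concavity can be harmed only by pairs of peers who achieve more together than either does alone. The conservation law bounds the total effect of all pairs containing a given peer by that peer's own marginal value.

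As a consequence, a budget of offers above these floors can be allocated optimally in polynomial time, up to an arbitrarily small additive error. We also show that at the largest equilibrium of the same game, the floor $C_u$ is enough for all networks and all monotone $W$. Lower bounds on the floors appear in the appendix.

\subsection{Related Work}

Earlier results on the shape of such objectives fall into three groups.

\emph{Local-to-global theorems} determine the signs of discrete derivatives. Kempe, Kleinberg and Tardos~\cite{KKT} proved submodularity of influence for processes that can be expressed as reachability in a random graph. Mossel and Roch~\cite{MR} extended this to all submodular threshold models. Salek et al.~\cite{SSK} characterized the processes of the first kind, which they call coverage processes, and showed that the demand model yields one. Chen et al.~\cite{CLSSZ} conjectured that alternating signs up to any given order pass from local to global, and Chen~\cite{Chen} recently proved this. Such sign conditions do not imply concavity: $1-(1-x)(1-y)$ satisfies all of them on $[0,1]^2$ and is not concave.

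\emph{Fractional incentives} were studied by Demaine et al.~\cite{Demaine} and by Chen, Wu and Yu~\cite{CWY}. Their approximation algorithms rely on continuous or lattice versions of submodularity; see also~\cite{BBK}.

\emph{Convex rounding} is closest to our work. Dughmi, Roughgarden and Yan~\cite{DRY} include each item $j$ independently with probability $1-e^{-t_j}$. They show that the expected value is concave in $t$ for coverage functions, and more generally for matroid rank sums. Our result for coverage welfare (the case $r=1$ below) is essentially their calculation combined with the coverage property from~\cite{SSK}, and we claim little novelty for it. Their method needs the discrete Hessian at every set to be negative semidefinite. This can fail for submodular functions and for general monotone ones. In our setting, semidefiniteness emerges only after we compare different outcomes of the random process.

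\section{Models and Preliminaries}\label{sec:model}

We write $S+u$ and $S-u$ for adding and removing an element. Inequalities between vectors hold coordinatewise.

\subsection{The Demand Model}

The model is that of~\cite{SSK}. There is a set $V$ of $n$ peers. Peer $v$ has a demand $d_v\ge0$, which it divides among the sharing (or \emph{active}) peers $u$ in proportion to weights $p_{v,u}\ge 0$. Serving one unit costs $u$ an amount $c_u>0$. If $u$ shares alongside the set $S$, its cost is therefore
\[
L_u(S)=c_u\sum_{v:\,p_{v,u}>0}\frac{d_v\,p_{v,u}}{\sum_{w\in S+u}p_{v,w}} .
\]
This is non-increasing in $S$, and $L_u(S)=L_u(S+u)$. Let
\[
B_u=L_u(\emptyset)=c_u\sum_{v:\,p_{v,u}>0}d_v,
\qquad\qquad
C_u=c_u\sum_v d_v .
\]
Thus, $B_u/C_u$ is the fraction of the demand that can reach $u$. We assume $B_u>0$, since a peer with $B_u=0$ shares for free and affects nobody's load. No unit of demand is served twice, so
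\begin{equation}\label{eq:conserve}
\sum_{u\in S}\frac{L_u(S)}{C_u}\le 1\qquad\text{for every }S\subseteq V .
\end{equation}

\subsection{Sharing Process and Administrator's Objective}

The administrator offers a payment $\pi_u>0$ to each peer $u$, who values it at $\lambda_u\pi_u$. The factors $\lambda_u$ are independent and uniform on $[0,1]$. The \emph{sharing process} is
\[
S_0=\emptyset,\qquad S_{t+1}=\{u:\lambda_u\pi_u\ge L_u(S_t)\}.
\]
These sets increase to a limit $S_\infty$. An \emph{equilibrium} is a fixed point of the update rule, and $S_\infty$ is the smallest one.

Throughout, the welfare function $W:2^V\to\mathbb R$ is monotone non-decreasing and not constant. The expected welfare and the \emph{shortfall} are
\[
\EW(\pi)=\E[W(S_\infty)],\qquad G(\pi)=W(V)-\EW(\pi).
\]
The function $G$ is continuous. It is also positive, because $S_\infty=\emptyset$ with positive probability. If $\log G$ is convex, then $G$ is convex and $\EW$ is concave.

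The function $W$ is \emph{submodular} if $W(X)+W(Y)\ge W(X\cup Y)+W(X\cap Y)$ for all $X,Y$. We also use a different way of limiting complementarities.

\begin{definition}[Width]
A set function is \emph{$r$-elementary} if it is the indicator that $S$ contains at least one member of a fixed family of non-empty sets, each of size at most $r$. A function has \emph{width at most $r$} if it is a constant plus a non-negative combination of $r$-elementary functions.
\end{definition}

The functions of width 1 are the weighted coverage functions, up to a constant. They include the four objectives listed in~\cite{SSK}: the number of active peers, the number of peers with an active neighbor, $\sum_u\sum_{v\in S}p_{u,v}$, and $\sum_u\max_{v\in S}p_{u,v}$. For the last one, write the maximum as $\int_0^\infty\one[\exists v\in S:p_{u,v}>\tau]\,d\tau$. The number of peers with at least $r$ active neighbors has width at most $r$, and is in general not submodular for $r\ge2$.

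\section{Theoretical Analysis of the Model}\label{sec:analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
In every network, $\log G$ is convex, and hence $\EW$ is concave, on each of the following regions:
\begin{enumerate}
\item[(a)] $\{\pi\ge\frac34C+B\}$ and $\{\pi\ge1.41\,C\}$, if $W$ is monotone and submodular;
\item[(b)] $\{\pi\ge C+B\}$ and $\{\pi\ge1.62\,C\}$, if $W$ is any monotone function;
\item[(c)] $\{\pi\ge rB\}$, if $W$ has width at most $r$.
\end{enumerate}
\end{theorem}

Comparing these floors with $C$ gives a direct strengthening of the theorem of~\cite{SSK}.

\begin{corollary}\label{cor:original}
Let $W$ be monotone and submodular. If $B\le C/4$, or if $W$ is a weighted coverage function, then $\EW$ is concave on the entire region $\{\pi\ge C\}$.
\end{corollary}

\begin{remark}
For submodular $W$, concavity holds in addition to the diminishing returns shown in~\cite{SSK}. For other $W$, mixed second derivatives of $\EW$ can be positive, and we claim only what Theorem~\ref{thm:main} states. We do not know whether the sharing process gives concavity on all of $\{\pi\ge C\}$ for every network and every monotone, or even every submodular, $W$. Theorem~\ref{thm:largest} proves this for the largest equilibrium.
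\end{remark}

The proof has three steps. In Section~\ref{sec:hessian}, we express second derivatives of $G$ through reachability in a random graph. In Section~\ref{sec:fixed}, we bound the resulting quadratic form for a fixed graph, with one error term for each pair of peers. In Section~\ref{sec:pairs}, we bound the expected errors. Section~\ref{sec:concave} combines the steps.

\subsection{Second Derivatives of the Coverage Process}\label{sec:hessian}

The existence of an equivalent random graph is due to~\cite{SSK}. We need an explicit one, which we obtain from the classical description of proportional choice as a race of exponential clocks (see~\cite{Yellott}).

Let $\pi\ge B$ and $x_u=B_u/\pi_u$. Each peer $u$ makes two random choices, independently of each other and of all other peers.
\begin{itemize}
\item It joins a seed set $Q$ with probability $1-x_u$.
\item It picks a peer $v$ with $p_{v,u}>0$, with probability $c_ud_v/B_u$. It then draws for every $w$ an independent exponential clock of rate $p_{v,w}$; clocks of rate 0 never ring. Let $T_u$ be the set of peers whose clocks ring before that of $u$.
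\end{itemize}
For every set $S$, we then have
\begin{equation}\label{eq:trigger}
\Pr[u\notin Q\text{ and }T_u\cap S=\emptyset]=x_u\cdot\frac{L_u(S)}{B_u}=\frac{L_u(S)}{\pi_u}.
\end{equation}
Draw an edge from $w$ to $u$ whenever $w\in T_u$. Let $R(A)$ be the set of peers reachable from $A$, including $A$ itself. The distribution of the graph does not depend on $\pi$.

\begin{lemma}\label{lem:coverage}
For $\pi\ge B$, the sets $S_\infty$ and $R(Q)$ have the same distribution.
\end{lemma}

\begin{proof}
We follow the argument of~\cite{KKT}. Both sets are limits of an iteration $S_{t+1}=\{u:E_u(S_t)\text{ occurs}\}$ started at $\emptyset$. In the first case, $E_u(S)$ is the event $\lambda_u\pi_u\ge L_u(S)$. In the second, it is the event that $u\in Q$ or $T_u\cap S\neq\emptyset$. In both cases, these events increase with $S$, are independent across peers, and have probability $1-L_u(S)/\pi_u$.

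The probability of a given increasing trajectory is thus a product over the peers. A peer that first appears in $S_{t+1}$ contributes $\Pr[E_u(S_t)]-\Pr[E_u(S_{t-1})]$, with the second term omitted for $t=0$. A peer that never appears contributes $1-\Pr[E_u(S_\infty)]$. The two products agree.
\end{proof}

For $i,j\in V$, define the random gains
\[
a_i=W(R(Q+i))-W(R(Q)),\qquad a_{ij}=W(R(Q+i+j))-W(R(Q)).
\]
We add an index $*$ that stands for seeding everyone. That is, $V^*=V+*$, and $a_*=a_{i*}=a_{*i}=W(V)-W(R(Q))$ for all $i\in V^*$. The \emph{surplus} of a pair is
\[
s_{ij}=a_{ij}-\max(a_i,a_j)\ \ge 0 .
\]
It is symmetric, and $s_{ii}=s_{i*}=0$.

\begin{lemma}\label{lem:hessian}
Let $\pi_u>B_u$ for all $u$, and let $z\in\mathbb R^V$ and $\gamma\in\mathbb R$. Put $g(t)=G(\pi+tz)$, $\delta_u=z_u/\pi_u$ and $\delta_*=-\gamma$. Then
\begin{equation}\label{eq:hessian}
g''(0)+2\gamma g'(0)+\gamma^2g(0)
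=\E\Big[\sum_{i\in V}\delta_i^2a_i+\sum_{i,j\in V^*}\delta_i\delta_j\big(\min(a_i,a_j)-s_{ij}\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coverage}, $G$ is a polynomial in $x$ that is affine in each variable. Hence $x_i\,\partial G/\partial x_i=G-G|_{x_i=0}$. Setting $x_i=0$ has the effect of adding $i$ to $Q$. As in Russo's formula~\cite{Russo}, we obtain
\[
x_i\frac{\partial G}{\partial x_i}=\E[a_i],\qquad
x_ix_j\frac{\partial^2G}{\partial x_i\partial x_j}=\E[a_i+a_j-a_{ij}]\quad(i\ne j).
\]
Along the line $\pi+tz$, we have $x_i'(0)=-\delta_ix_i$ and $x_i''(0)=2\delta_i^2x_i$. Therefore, with all sums over $V$,
\[
g(0)=\E[a_*],\qquad g'(0)=-\sum_i\delta_i\E[a_i],\qquad
g''(0)=2\sum_i\delta_i^2\E[a_i]+\sum_{i\ne j}\delta_i\delta_j\E[a_i+a_j-a_{ij}].
\]
The claim follows from $a_i+a_j-a_{ij}=\min(a_i,a_j)-s_{ij}$ and $\min(a_i,a_*)=a_i$.
\end{proof}

If~\eqref{eq:hessian} is non-negative for all $\gamma$, then $g(0)g''(0)\ge g'(0)^2$, which says that $(\log g)''(0)\ge0$. Our goal is thus to show that~\eqref{eq:hessian} is non-negative.

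\subsection{The Quadratic Form for a Fixed Graph}\label{sec:fixed}

\begin{lemma}\label{lem:form}
For every outcome of $Q$ and the graph, and every $\delta\in\mathbb R^{V^*}$,
\[
\sum_{i,j\in V^*}\delta_i\delta_j\big(\min(a_i,a_j)-s_{ij}\big)\ \ge\ -\kappa\sum_{i,j\in V^*}|\delta_i\delta_j|\,s_{ij}
\]
holds with $\kappa=1$. If $W$ is submodular, it holds with $\kappa=\frac34$.
\end{lemma}

\begin{proof}
The first claim follows from $s_{ij}\ge0$ and
\begin{equation}\label{eq:min}
M:=\sum_{i,j}\delta_i\delta_j\min(a_i,a_j)=\int_0^\infty\Big(\sum_{i:\,a_i>\tau}\delta_i\Big)^2d\tau\ \ge0 .
\end{equation}

Now let $W$ be submodular. The harmful pairs are those whose coefficients have the same sign. We will charge them to $M$ and to the pairs of opposite sign.

The function $f(X)=W(R(Q)\cup X)-W(R(Q))$ is monotone and submodular. With $X_i=R(\{i\})$ and $X_*=V$, we have $a_i=f(X_i)$ and $s_{ij}=s(X_i,X_j)$, where
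\[
s(X,Y)=f(X\cup Y)-\max(f(X),f(Y)).
\]
For any sets $X,X',Y$, monotonicity and submodularity give $f(X\cup X')\le f(X\cup Y)+f(X'\cup Y)-f(Y)$. It follows that
\begin{equation}\label{eq:triangle}
s(X,X')\le s(X,Y)+s(X',Y)+D,
\end{equation}
where $D$ is the distance from $f(Y)$ to the interval with endpoints $f(X)$ and $f(X')$. Indeed, for reals $a\le a'$ and $y$, the expression $\max(a,y)+\max(a',y)-y-a'$ equals the distance from $y$ to $[a,a']$.

Add one more index $0$, with $X_0=\emptyset$ and $\delta_0=-\sum_{i\in V^*}\delta_i$. This changes neither $M$ nor either side of the claimed inequality. By scaling, we may then assume that the positive coefficients sum to $1$ and the negative ones to $-1$. (If all coefficients vanish, there is nothing to prove.)

Define a step function $X(t)$ on $[0,1]$ that takes the value $X_i$ on an interval of length $\delta_i$, for each $i$ with $\delta_i>0$. Order the intervals so that $f(X(t))$ is non-decreasing. Define $Y(t)$ in the same way from the negative coefficients, with lengths $|\delta_i|$. Let $\phi(\tau)$ and $\psi(\tau)$ be the lengths of $\{t:f(X(t))\le\tau\}$ and $\{t:f(Y(t))\le\tau\}$. By~\eqref{eq:min}, $M=\int_0^\infty(\phi-\psi)^2\,d\tau$. Write
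\[
N_{XY}=\int_0^1\!\!\int_0^1s(X(t),Y(t'))\,dt\,dt',
\]
and define $N_{XX}$ and $N_{YY}$ likewise.

Apply~\eqref{eq:triangle} to $X(t)$, $X(t')$ and $Y(\frac{t+t'}2)$, and integrate over $(t,t')\in[0,1]^2$. By a change of variables, each of the first two terms on the right contributes at most $2N_{XY}$. The term $D$ is the length of the set of levels $\tau$ for which one of the following holds.
\begin{enumerate}
\item $f(Y(\frac{t+t'}2))\le\tau<\min\big(f(X(t)),f(X(t'))\big)$. This forces $t,t'\ge\phi(\tau)$ and $t+t'\le2\psi(\tau)$.
\item $\max\big(f(X(t)),f(X(t'))\big)\le\tau<f(Y(\frac{t+t'}2))$. This forces $t,t'\le\phi(\tau)$ and $t+t'\ge2\psi(\tau)$.
\end{enumerate}
For a fixed $\tau$, at most one of these two sets of pairs $(t,t')$ has positive area. That set lies in a right triangle with legs $2|\phi(\tau)-\psi(\tau)|$. So $D$ integrates to at most $\int_0^\infty2(\phi-\psi)^2\,d\tau=2M$.

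We have shown that $N_{XX}\le4N_{XY}+2M$. By symmetry, the same bound holds for $N_{YY}$. For $\kappa=\frac34$, the left side of the claim minus its right side equals
\[
(M-N_{XX}-N_{YY}+2N_{XY})+\tfrac34(N_{XX}+N_{YY}+2N_{XY})
=M-\tfrac14(N_{XX}+N_{YY})+\tfrac72N_{XY},
\]
which is at least $\frac32N_{XY}\ge0$.
\end{proof}

\subsection{Bounding the Expected Surplus}\label{sec:pairs}

In a single outcome, peer $i$ may have a large surplus with many partners $j$, even though $a_i=0$. We compare such an outcome with outcomes in which $j$ is certain to be active once $i$ is. There, the surplus is part of the gain $a_i$. The conservation law~\eqref{eq:conserve} limits how much all partners together can charge to one outcome. In this subsection, $\pi_u>B_u$ for all $u$.

\begin{lemma}\label{lem:surplus}
Let $\omega_{ij}=\big(\pi_j-L_j(\{i\})\big)/C_j$. For every monotone $W$ and every $i\in V$,
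\[
\sum_{j\in V-i}\omega_{ij}\,\E[s_{ij}]\le\E[a_i].
\]
\end{lemma}

\begin{proof}
Let $J=\{j\ne i:j\in Q\text{ or }i\in T_j\}$, so that $J+i\subseteq R(Q+i)$. Fix $j\neq i$, and let $\xi_j=(\one[j\in Q],T_j)$ denote the random choices of $j$. The event $j\in J$ depends only on $\xi_j$. By~\eqref{eq:trigger}, its probability is $1-L_j(\{i\})/\pi_j$.

Let
\[
K_j=(J-j)+i,\qquad m_j=a_{ij}-a_j=W(R(Q+i+j))-W(R(Q+j)).
\]
Neither depends on $\xi_j$. For $m_j$, this is because edges into $j$ are irrelevant once $j$ is a seed.

We always have $s_{ij}\le m_j$. Moreover, if $j\in Q$ or $T_j\cap K_j\ne\emptyset$, then $j\in R(Q+i)$, so $a_{ij}=a_i$ and $s_{ij}=0$. Averaging over $\xi_j$ with~\eqref{eq:trigger} gives
\[
\E[s_{ij}]\le\E[m_jL_j(K_j)]/\pi_j .
\]
Multiply both sides by $\pi_j-L_j(\{i\})=\pi_j\Pr[j\in J]$. By independence,
\[
\big(\pi_j-L_j(\{i\})\big)\,\E[s_{ij}]\le\E\big[\one[j\in J]\,m_j\,L_j(K_j)\big].
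\]
When $j\in J$, we have $m_j=a_i-a_j\le a_i$ and $L_j(K_j)=L_j(J+i)$. Dividing by $C_j$ and summing over $j$, we get
\[
\sum_{j\in V-i}\omega_{ij}\,\E[s_{ij}]\le\E\Big[a_i\sum_{j\in J}\frac{L_j(J+i)}{C_j}\Big]\le\E[a_i].
\]
The last step is~\eqref{eq:conserve} for the set $J+i$.
\end{proof}

For welfare of small width, we can count the partners directly.

\begin{lemma}\label{lem:width}
If $W$ is $r$-elementary and $\pi\ge rB$, then $\sum_{j\in V-i}\E[s_{ij}]\le\E[a_i]$ for every $i\in V$.
\end{lemma}

\begin{proof}
For $j\ne i$, let $E_j$ be the event that
\[
W(R((Q-j)+i))=W(R(Q+j))=0\quad\text{and}\quad W(R(Q+i+j))=1 .
\]
This event is independent of whether $j\in Q$, and $s_{ij}=\one[E_j\text{ and }j\notin Q]$. Hence
\[
\E[s_{ij}]=\frac{x_j}{1-x_j}\Pr[E_j\text{ and }j\in Q].
\]
Suppose that $E_j$ occurs for some $j\in Q-i$. Then $W(R(Q))=0$ and $W(R(Q+i))=1$, so $a_i=1$. Some member of the family defining $W$ lies in $R(Q+i)$. For each of its elements, choose one peer in $Q+i$ from which it is reachable. This gives a set $Q'\subseteq Q+i$ with $|Q'|\le r$ and $W(R(Q'))=1$. By monotonicity, $Q'$ contains $i$, as well as every $j\in Q-i$ for which $E_j$ occurs.

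The number of such $j$ is therefore always at most $(r-1)a_i$. Since $x_j\le1/r$ and $x_j<1$, we have $(r-1)x_j/(1-x_j)\le1$ for all $j$, and the lemma follows.
\end{proof}

\subsection{Concavity of Expected Social Welfare}\label{sec:concave}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All the regions lie in $\{\pi\ge B\}$. By continuity, it suffices to show that~\eqref{eq:hessian} is non-negative in their interiors. By Lemma~\ref{lem:form}, this follows from
\begin{equation}\label{eq:goal}
\kappa\sum_{i,j\in V,\ i\ne j}|\delta_i\delta_j|\,\E[s_{ij}]\le\sum_{i\in V}\delta_i^2\,\E[a_i],
\end{equation}
where $\kappa=\frac34$ in part (a), and $\kappa=1$ otherwise.

For parts (a) and (b), it is enough to show that $\omega_{ij}\omega_{ji}\ge\kappa^2$ for all $i\neq j$. For then $2\kappa|\delta_i\delta_j|\le\omega_{ij}\delta_i^2+\omega_{ji}\delta_j^2$, and Lemma~\ref{lem:surplus} gives~\eqref{eq:goal}. If $\pi\ge\kappa C+B$, then $\omega_{ij}\ge\kappa$, because $L_j(\{i\})\le B_j$. Suppose instead that $\pi\ge\rho C$ with $\rho>1$. Let $\ell=L_j(\{i\})/C_j$ and $\ell'=L_i(\{j\})/C_i$. Then $\ell+\ell'\le1$ by~\eqref{eq:conserve}, so
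\[
\omega_{ij}\omega_{ji}\ge(\rho-\ell)(\rho-\ell')\ge\rho(\rho-1).
\]
This exceeds $\frac9{16}$ for $\rho=1.41$, and it exceeds $1$ for $\rho=1.62$.

For part (c), the left side of~\eqref{eq:hessian} is linear in $W$ and vanishes for constant functions. We may thus assume that $W$ is $r$-elementary. Then~\eqref{eq:goal} follows from $2|\delta_i\delta_j|\le\delta_i^2+\delta_j^2$ and Lemma~\ref{lem:width}.
\end{proof}

Concavity makes it possible to optimize the offers. The budget below counts all offers, whether or not they are accepted.

\begin{corollary}
Let $\{\pi\ge F\}$ be a region of Theorem~\ref{thm:main} that applies to $W$. Let $K>0$ and $0<\epsilon<1$. There is a randomized algorithm that finds offers $\pi\ge F$ with $\sum_u(\pi_u-F_u)\le K$ whose value $\EW(\pi)$ is, in expectation, within $\epsilon\,(W(V)-W(\emptyset))$ of the best such offers. It uses a number of arithmetic operations, random draws and evaluations of $W$ that is polynomial in $n$ and $1/\epsilon$.
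\end{corollary}

\begin{proof}
Normalize so that $W(\emptyset)=0$ and $W(V)=1$, and let $\eta=\epsilon/2$. As $\EW$ is monotone, we may write $\pi=F+Ky$ with $y$ in the unit simplex. Mix an optimal $y$ with the uniform vector, giving the latter weight $\eta$. By concavity, this loses at most $\eta$, so we may impose $y_u\ge\eta/n$ for all $u$.

By the proof of Lemma~\ref{lem:hessian}, the vector $(Ka_u/\pi_u)_u$ is an unbiased estimate of the gradient in $y$. It can be computed from one sample of $Q$ and the graph, and its norm is at most $H=n^{3/2}/\eta$. For a concave function on a convex set of diameter $\Delta$, $N$ steps of projected stochastic gradient ascent with averaging have expected error at most $\Delta H/\sqrt N$~\cite{NJLS}. Here $\Delta\le\sqrt2$, so $N=\lceil2n^3/\eta^4\rceil$ steps give a further error of at most $\eta$.
\end{proof}

\subsection{Concavity at the Largest Equilibrium}

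Call a set $S$ \emph{self-supporting} if $\lambda_u\pi_u\ge L_u(S)$ for all $u\in S$. Unions of such sets are again self-supporting. So there is a largest one, $S^+$, and it is the largest equilibrium. It is reached if everyone shares at first and dissatisfied peers leave, as in the cost-sharing mechanisms of Moulin and Shenker~\cite{MS}. For this outcome, the original floor suffices with no further assumption.

\begin{theorem}\label{thm:largest}
For every network and every monotone $W$, the function $G^+(\pi)=W(V)-\E[W(S^+)]$ is log-convex on $\{\pi\ge C\}$. In particular, $\E[W(S^+)]$ is concave there.
\end{theorem}

\begin{proof}
The function $G^+$ is continuous. It is positive, because $L_u(V)>0$ for all $u$, so that $S^+=\emptyset$ with positive probability. We may therefore assume that $\pi_u>C_u$ for all $u$.

Let $Q=\{u:\lambda_u\pi_u\ge B_u\}$. Peers in $Q$ are willing to share in any company. Given $Q$, the other values $\lambda_u\pi_u$ are independent and uniform on $[0,B_u]$. Hence $G^+$ is again affine in each $x_u=B_u/\pi_u$, and setting $x_i=0$ has the same effect as resetting $\lambda_i$ to 1. Let $a_i$ and $a_{ij}$ now denote the gains in $W(S^+)$ from resetting $\lambda_i$, or both $\lambda_i$ and $\lambda_j$, to 1. Let $a_*=W(V)-W(S^+)$. The proofs of Lemma~\ref{lem:hessian} and of the case $\kappa=1$ of Lemma~\ref{lem:form} apply unchanged. It remains to prove~\eqref{eq:goal} with $\kappa=1$.

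The left side of~\eqref{eq:hessian} is linear in $W$. By decomposing $W$ into level sets, we may assume that it takes only the values 0 and 1. For each $S$ with $W(S)=1$, form the vector $y$ with $y_u=L_u(S)/\pi_u$ for $u\in S$, and $y_u=0$ otherwise. Let $Z$ be the set of these vectors. Then $W(S^+)=1$ if and only if $\lambda\ge y$ for some $y\in Z$. By~\eqref{eq:conserve}, $\sum_uy_u<1$ for all $y\in Z$.

Let $Z_i$ be the set of $y\in Z$ with $y_u\le\lambda_u$ for all $u\ne i$. Let $Z_{ij}$ be the set of $y\in Z$ with $y_u\le\lambda_u$ for all $u\neq i,j$. Define
\[
\mu_i=\min_{y\in Z_i}y_i,\qquad\mu_{ij}=\min_{y\in Z_{ij}}y_i,
\]
where an empty minimum is 0. Then $a_i=\one[\lambda_i<\mu_i]$ and $s_{ij}=\one[\lambda_i<\mu_{ij},\ \lambda_j<\mu_{ji}]$. So $\E[a_i]=\E[\mu_i]$ and $\E[s_{ij}]=\E[\mu_{ij}\mu_{ji}]$. Inside the expectation, we use
\[
2|\delta_i\delta_j|\le\delta_i^2\,\frac{1-\mu_{ji}}{1-\mu_{ij}}+\delta_j^2\,\frac{1-\mu_{ij}}{1-\mu_{ji}} .
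\]
The left side of~\eqref{eq:goal} is then at most $\sum_i\delta_i^2\sigma_i$, where
\[
\sigma_i=\sum_{j\ne i}\E\Big[(1-\mu_{ji})\,\frac{\mu_{ij}\,\mu_{ji}}{1-\mu_{ij}}\Big]
=\E\Big[\one[Z_i\ne\emptyset]\sum_{j\ne i}\frac{\mu_{ij}}{1-\mu_{ij}}\,\mu_{ji}\Big].
\]
For the second equality, condition on all $\lambda_u$ with $u\ne i,j$. If $Z_{ij}=\emptyset$, the term for $j$ vanishes on both sides. Otherwise, $Z_i\ne\emptyset$ exactly when $\lambda_j\ge\mu_{ji}$, which has probability $1-\mu_{ji}$.

If $Z_i\ne\emptyset$, choose $y\in Z_i$ with $y_i=\mu_i$. This vector lies in every $Z_{ij}$, so $\mu_{ij}\le\mu_i$ and $\mu_{ji}\le y_j$. The inner sum is thus at most $\frac{\mu_i}{1-\mu_i}\sum_{j\ne i}y_j\le\mu_i$. Hence $\sigma_i\le\E[a_i]$, which proves~\eqref{eq:goal}.
\end{proof}

\section{Conclusions}

Above the floors of Theorem~\ref{thm:main}, choosing offers in the demand model is a concave maximization problem. For general welfare functions, the cause is the conservation of demand, and submodularity serves only to lower the floor.

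The main remaining question is whether the floor $C$ always suffices for the sharing process, as it does for the largest equilibrium. A second question concerns an administrator whose budget covers only the payments that are accepted. That constraint need not be convex, so our results do not settle the resulting optimization problem.

\appendix

\section{Lower Bounds on the Payment Floors}

We first show that the floors $C+B$ and $rB$ are optimal within a factor of 2 in the worst case. Even for submodular welfare, a floor of order $C$ is needed.

\begin{proposition}
\begin{enumerate}
\item[(i)] For every $r\ge2$, there are a network with $C+B=(r+1)B$ and a function $W$ of width at most $r$ such that $\EW$ is not concave on $\{\pi\ge\rho B\}$ for any $0<\rho<(r+1)/2$.
\item[(ii)] There is a constant $\epsilon>0$ such that, for all large even $n$, there are a network of $n$ peers and a monotone submodular $W$ for which $\EW$ is not concave on $\{\pi\ge\epsilon C+B\}$.
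\end{enumerate}
\end{proposition}

\begin{proof}
Let $c_u=d_u=p_{u,u}=1$, and let all other weights be 0. Then $B_u=1$ and $C_u=n$. For $\pi\ge B$, the peers are inactive independently, with probabilities $1/\pi_u$.

For (i), take $n=r$ and $W(S)=\one[S=V]$. If every payment equals $t>1$, then $\EW=(1-1/t)^r$. Its second derivative is $r(1-1/t)^{r-2}t^{-4}(r+1-2t)$, which is positive for $t<(r+1)/2$.

For (ii), split $V$ into halves $V_1,V_2$ of size $m\ge4k$, for an integer $k$ to be fixed below. Let
\[
W(S)=m^2-(|V_1\setminus S|-k)_+\cdot(|V_2\setminus S|-k)_+ .
\]
The map $t\mapsto(t-k)_+$ is non-negative, non-decreasing and convex, so $W$ is monotone and submodular. Offer $\rho_im/k$ to each peer in $V_i$, where $\rho_i\in[0.6,0.9]$. Then $|V_i\setminus S_\infty|$ is binomial, with mean $k/\rho_i$ and variance at most $2k$. So $\E[(|V_i\setminus S_\infty|-k)_+]$ is within $\sqrt{2k}$ of $k(1/\rho_i-1)$. As $k\to\infty$, it follows that
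\[
G/k^2\to(1/\rho_1-1)(1/\rho_2-1),
\]
uniformly in $m$. The limit equals $2/27$ at $(0.6,0.9)$ and at $(0.9,0.6)$, but $3/27$ at their midpoint. For a sufficiently large fixed $k$, $G$ is thus not convex on this segment. All the offers used are at least $0.6m/k\ge1+0.15n/k$, so we can take $\epsilon=0.15/k$.
\end{proof}

Next, we prove the converse of Theorem~\ref{thm:main}(c) for $r=1$. The floor $B$ works in all networks exactly for coverage welfare.

\begin{proposition}
Let $W$ be a monotone function on the subsets of a finite set $U$. Suppose that in every network with $V\supseteq U$, the expected value of $W(S_\infty\cap U)$ is concave on $\{\pi\ge B\}$. Then $W$ has width 1.
\end{proposition}

\begin{proof}
For each non-empty $A\subseteq U$, add $m$ \emph{helpers} of $A$. All unit costs are 1. Each $u\in U$ has $d_u=p_{u,u}=1$, and $p_{u,h}=K$ for every helper $h$ of a set containing $u$. Each helper $h$ has $d_h=K$ and $p_{h,h}=1$. All other weights are 0. Given a vector $t=(t_A)\ge0$, offer $B_u$ to each $u\in U$, and $B_h(1+t_A/m)$ to each helper $h$ of $A$. These offers are affine in $t$, so the shortfall is convex in $t$.

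Apply Lemma~\ref{lem:coverage}, and let $K\to\infty$. With probability tending to 1, the helpers have no incoming edges, and $T_u$ consists of all helpers of sets containing $u$. No peer of $U$ is a seed. The probability that no helper of $A$ is a seed is $(1+t_A/m)^{-m}$, which tends to $e^{-t_A}$ as $m\to\infty$.

By M\"obius inversion, there are reals $w_T$ with
\[
W(U)-W(S)=\sum_{\emptyset\ne T\subseteq U}w_T\,\one[S\cap T=\emptyset]\qquad\text{for all }S\subseteq U .
\]
Letting first $K$ and then $m$ grow, the shortfall therefore converges pointwise to
\[
\sum_Tw_T\,e^{-y_T},\qquad\text{where }y_T=\sum_{A:\,A\cap T\ne\emptyset}t_A .
\]
This limit is again convex in $t$. The matrix $(\one[A\cap T\ne\emptyset])$, indexed by non-empty sets, is invertible; its inverse is computed in~\cite{SSK}. Hence the limit is a convex function of $y$ on a non-empty open set. Its Hessian in $y$ is diagonal with entries $w_Te^{-y_T}$, so all $w_T$ are non-negative. Thus $W(S)=W(\emptyset)+\sum_Tw_T\one[S\cap T\ne\emptyset]$ has width 1.
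\end{proof}

\end{document}
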